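# Limit laws and true-variance tail bounds for Lorentzian count laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear statistic of a Lorentzian count law can have far smaller variance than it has under the matching multinomial law, and the covariance deficit measures the difference. We study the distribution of the statistic on this smaller scale. For real-stable laws it is asymptotically normal as soon as the weights are negligible. For Lorentzian laws we prove that every probability law on $\mathbb R^r$ is a limit of linear statistics with vanishing weights. Four categories suffice for a bimodal limit. The construction uses a Möbius identity that makes arbitrary mixtures of certain discrete Gaussian laws Lorentzian. It allows any decay of the weights slower than every power of the degree $k$, and this condition is exact when the variances are required to converge. The converse comes from Rosenthal and Bernstein inequalities with the true variance, which we prove for all Lorentzian count laws. The Rosenthal constant depends only on the order of the moment. With $m$ categories the Bernstein inequality loses a power of $\min\{m,\log k\}$, and some unbounded loss is unavoidable. Weights of size $o(k^{-1/4})$ force a log-concave limit, and this exponent is sharp in dimension two. As an application, the covariance, regularized at the lattice scale, can be estimated to relative error $\varepsilon$ from $\min\{m^4,m\log^3k\}\,\varepsilon^{-2}$ counts, up to logarithmic factors.

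**Keywords.** Lorentzian polynomials; count distributions; covariance deficit; limit laws; Rosenthal inequality; Gaussian mixtures; covariance estimation.

**2020 Mathematics Subject Classification.** Primary 60F05; Secondary 60E15, 62H12.

## 1 Introduction

Let $A$ be a random vector of $m$ counts with total $k$ whose generating polynomial is Lorentzian. Put $q=\mathbb EA/k$, $Q=\operatorname{diag}(q)$ and $P_q=I-\sqrt q\sqrt q^{\,T}$. Schubr [13] studies the normalized covariance deficit

$$D=P_q-k^{-1}Q^{-1/2}\operatorname{Cov}(A)\,Q^{-1/2},\qquad 0\preceq D\preceq P_q .$$

For real weights $\theta_i$, the statistic $S=\sum_i\theta_i(A_i-kq_i)$ has variance

$$\sigma^2=k\,\theta^TQ^{1/2}(P_q-D)Q^{1/2}\theta. \tag{1}$$

That article estimates $D$ to additive accuracy and shows that a small trace makes the law nearly multinomial. At the other end of the spectrum, an eigenvalue near one makes $\sigma^2$ a small fraction of the multinomial variance. An additive estimate of $D$ does not resolve this fraction, and comparison with the multinomial law says nothing about the fluctuations that remain.

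For real-stable laws those fluctuations are understood. Central limit theorems were proved by Ghosh, Liggett and Pemantle [8] and by Michelen and Sahasrabudhe [11]. Stability keeps the characteristic function of $S$ free of zeros in the strip $|\operatorname{Re}z|<\pi/(2\max_i|\theta_i|)$. A theorem of Eremenko and Fryntov [7, Theorem 2] then places $S/\sigma$ within Kolmogorov distance $C\max_i|\theta_i|/\sigma$ of the normal law.

The concentration results that we know for general Lorentzian laws do not use the deficit. Cryan, Guo and Mousa [4] work at the scale $\sqrt k\max_i|\theta_i|$. The moment generating function bounds of [13, Lemma 3.1] and of Chen and Wang [3, Theorem 1.4] have the multinomial or Poisson variance. The Bernstein inequality of Ercan [6, Section 12] has the multinomial variance.

Normal limits cannot be expected in this class, since conditioning a binomial count on an interval preserves it. Log-concave limits are the natural guess. Binary Lorentzian laws are log-concave, and Gurvits's inequalities [9] give log-concavity of the coefficients, up to explicit factors, in any number of variables.

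> *Question.* When the deficit takes a linear statistic below the multinomial scale, what shapes can its distribution have, and does its true variance still control its tails?

The guess fails completely. Theorem 2.1 shows that every probability law occurs as a limit with negligible weights. Nevertheless, Theorem 2.2 shows that the true variance controls the tails: Rosenthal's inequality [12] holds in its classical form, and Bernstein's inequality holds with a loss of $\log^2k$. Together with Theorem 4.3, these results give the following picture for statistics of bounded variance.

| Largest weight | Limit laws |
|---|---|
| $o(k^{-1/4})$ | always log-concave |
| $O(k^{-\alpha})$ for some $\alpha>0$ | always have exponential tails; can be bimodal if $\alpha<1/6$ |
| tending to zero as $k^{-o(1)}$ | arbitrary |

Both halves of the argument use discrete Gaussian weights with the kernel $-\log(1-st)$, the reproducing kernel of the classical Dirichlet space. That a single such Gaussian defines a Lorentzian polynomial is a case of a theorem of Lee, Oh and Seo [10, Theorem 3.1]. The first new step here is that its translates along a certain curve can be mixed freely. The second is that convolution with it gives a variance inequality for every Lorentzian law, by which the statistic with weights $\theta_i$ controls those with weights $\theta_i^n$.

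## 2 Model and main results

Throughout, $p(z)=\mathbb Ez^A$ is a homogeneous Lorentzian polynomial of degree $k\ge2$. Write $\mu=kq$, $X=A-\mu$ and $\Sigma=\operatorname{Cov}(A)$. For weights $\theta_1,\dots,\theta_m\in\mathbb R^r$ put

$$S=\sum_i\theta_iX_i,\qquad \|\theta\|_\infty=\max_i|\theta_i|.$$

When $r=1$, put $\sigma^2=\operatorname{Var}S$. The letters $c,C$ denote positive absolute constants, and subscripts other than numerals show any dependence. The letters $G,G_n$ denote standard Gaussian variables or vectors, independent of everything else.

We use three results of Brändén and Huh.

- **(L1)** If $\sum_{|a|=k}w_az^a/a!$ is Lorentzian, then each matrix $(w_{b+e_i+e_j})_{i,j}$ with $|b|=k-2$ has at most one positive eigenvalue. The converse holds when all $w_a$ are positive [1, Theorem 2.25].
- **(L2)** Nonnegative linear substitutions and products preserve the class [1, Theorem 2.10 and Corollary 2.32]. In particular, exponential tilts of $A$ are Lorentzian.
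- **(L3)** If $\sum_aw_az^a/a!$ is Lorentzian, then so is $\sum_aw_az^{a+b}/(a+b)!$ for every multiindex $b$ [1, Corollary 3.8].

From [13, Lemma 3.1] we take, for positive $z$,

$$\Sigma\preceq\operatorname{diag}(\mu),\qquad p(z)\le(q^Tz)^k\le\exp\sum_i\mu_i(z_i-1). \tag{2}$$

**Theorem 2.1** (Every law is a limit)**.** *Let $\beta_k>0$ satisfy $\beta_k\to0$ and $\log(1/\beta_k)=o(\log k)$. For every probability law $\nu$ on $\mathbb R^r$ there are Lorentzian count laws of degrees $k=2,3,\dots$, weights with $\|\theta^{(k)}\|_\infty\le\beta_k$, and vectors $v_k$ such that*

$$S_k+v_k\Rightarrow\nu .$$

*If $\nu$ has mean zero and finite second moments, one can take $v_k=0$ and have $\operatorname{Cov}(S_k)\to\operatorname{Cov}(\nu)$.*

The number of categories is allowed to grow with $k$.

**Theorem 2.2** (True-variance moment and tail bounds)**.** *Let $r=1$. For every Lorentzian count law and every real $\ell\ge2$,*

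$$\mathbb E|S|^\ell\le C_\ell\Big(\sigma^\ell+\sum_i\mu_i|\theta_i|^\ell\Big). \tag{3}$$

*For every integer $d\ge1$ and every $u\ge0$,*

$$\mathbb P\{|S|>u\sqrt v\}\le2\exp\big(-c\min\{u^2,u/d^2\}\big),\qquad v=\sigma^2+k^{1/d}\|\theta\|_\infty^2 . \tag{4}$$

*If $d\ge m$, the factor $k^{1/d}$ may be omitted.*

The choice $d=\min\{m,\lceil\log k\rceil\}$ gives $v\le\sigma^2+e\|\theta\|_\infty^2$.

Inequality (4) also shows that the condition on $\beta_k$ in Theorem 2.1 is exact. If it fails, then $\beta_k\le k^{-\alpha}$ along a subsequence for some $\alpha>0$. Taking $d=\lceil1/\alpha\rceil$ shows that every limit of statistics with bounded variances has exponential tails. The second assertion of Theorem 2.1 is then false.

## 3 Lorentzian mixtures of Gaussian laws

Fix $d\ge1$, a number $0<\beta\le1/2$, and a probability law $\lambda$ on $[-1,1]$. Use the categories $0,\dots,d$, and attach to them the nodes $s_i=\beta i/d$. For $x\in\mathbb Z^{d+1}$ and $n\ge1$ put $t_n(x)=\sum_is_i^nx_i$, and define

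$$w(x)=\exp\Big(-\sum_{n\ge1}\frac{t_n(x)^2}{2n}\Big)\int\exp\Big(\sum_{n\ge1}\frac{t_n(x)\zeta^n}{n}-\sum_{n\le d}\frac{\zeta^{2n}}{2n}\Big)\lambda(d\zeta).$$

Let $a^*$ be a count vector of total $k$ whose entries differ by at most one. Consider the law

$$\mathbb P\{A=a\}\propto\frac{w(a-a^*)}{a!},\qquad|a|=k. \tag{5}$$

**Lemma 3.1** (Free mixing)**.** *The law (5) is Lorentzian for every $\lambda$.*

*Proof.* Adding $e_i+e_j$ to $x$ adds $s_i^n+s_j^n$ to $t_n$. Expand the squares and use $\sum_ny^n/n=-\log(1-y)$. This gives

$$w(x+e_i+e_j)=\gamma_i\gamma_j\int\frac{1-s_is_j}{(1-\zeta s_i)(1-\zeta s_j)}\,\lambda_x(d\zeta).$$

Here $\gamma_i>0$ depends only on $x$ and $i$, and the positive measure $\lambda_x$ depends only on $x$. With $f_i=s_i/(1-\zeta s_i)$ we have the identity

$$\frac{1-s_is_j}{(1-\zeta s_i)(1-\zeta s_j)}=1+\zeta f_i+\zeta f_j-(1-\zeta^2)f_if_j .$$

On the hyperplane $\sum_iy_i=0$, the quadratic form of this matrix is $-(1-\zeta^2)(\sum_iy_if_i)^2\le0$. The hyperplane is the same for all $\zeta$. The integral is therefore negative semidefinite on it and has at most one positive eigenvalue. Apply (L1). □

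**Proposition 3.2** (Gaussian mixture limit)**.** *Keep $d$ and $\lambda$ fixed, and let $\beta\to0$ with $k\beta^{2d}\to\infty$. If $Z$ has law $\lambda$, then*

$$\big(t_n(A-a^*)\big)_{n\le d}\Rightarrow\big(Z^n+\sqrt n\,G_n\big)_{n\le d},$$

*with convergence of all moments.*

*Proof.* Write $T(x)=(t_1(x),\dots,t_d(x))$. On the hyperplane $\sum_ix_i=0$, the map $x\mapsto(\beta^{-n}t_n(x))_{n\le d}$ does not depend on $\beta$. It is invertible by Vandermonde's formula. Hence

$$\|x\|_1\le C_d\beta^{-d}|T|,\qquad |t_n|\le C_d\beta^{n-d}|T|\quad(n>d). \tag{6}$$

The integer points of the hyperplane map onto a lattice in $\mathbb R^d$ with basis $T(e_i-e_0)$, $1\le i\le d$. These basis vectors have length $O(\beta)$. The probability of a lattice point is proportional to

$$\frac{a^*!}{(a^*+x)!}\,w(x), \tag{7}$$

read as zero when $a^*+x$ has a negative entry.

The first factor in (7) is at most one, because balanced vectors minimize $a!$. On bounded sets of $T$, (6) gives $\|x\|_1=o(\sqrt k)$, so this factor tends uniformly to one. By (6) again, the terms with $n>d$ in $w$ tend to zero there. Thus (7) converges locally uniformly to

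$$\int\exp\Big(-\sum_{n\le d}\frac{(t_n-\zeta^n)^2}{2n}\Big)\lambda(d\zeta).$$

It is bounded everywhere by $\exp(-|T|^2/(2d)+C_d|T|)$. Riemann sums against any continuous function of polynomial growth therefore converge. The Gaussian integral over $T$ does not depend on $\zeta$, so the limiting mixing law is $\lambda$. □

Let $\varphi(y)=\sum_{n=1}^db_ny^n$ have coefficients in $\mathbb R^r$, and take the weights $\theta_i=\varphi(s_i)$. Then $\|\theta\|_\infty\le\beta\sum_n|b_n|$, and Proposition 3.2 gives

$$\sum_i\theta_i(A_i-a_i^*)\Rightarrow\varphi(Z)+\sum_{n\le d}\sqrt n\,b_nG_n . \tag{8}$$

The weights are values of $\varphi$ near zero, but the limit involves its values on all of $[-1,1]$. The Gaussian term has second moment $\mathcal E(\varphi)=\sum_nn|b_n|^2$.

**Remark 3.3** (A bimodal limit with four categories)**.** Take $d=3$, $\varphi(y)=y+y^3/3$, and $Z=\pm1$ with equal probabilities. The limit in (8) is

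$$\tfrac12N(-\tfrac43,\tfrac43)+\tfrac12N(\tfrac43,\tfrac43).$$

The squared mean $16/9$ of each component exceeds its variance $4/3$. The density therefore has a strict local minimum at zero.

**Lemma 3.4** (Interpolation with small energy)**.** *Given $y_1,\dots,y_L\in\mathbb R^r$ and $\varepsilon>0$, there are points $\zeta_1,\dots,\zeta_L\in(0,1)$ and a polynomial $\varphi$ with $\varphi(0)=0$, $\varphi(\zeta_j)=y_j$ for all $j$, and $\mathcal E(\varphi)<\varepsilon$.*

*Proof.* Put $\zeta_j=1-e^{-jR}$. The number $1-\zeta_j\zeta_l$ lies between $e^{-R\min(j,l)}$ and twice that value. Hence

$$\sum_{n\ge1}\frac{(\zeta_j\zeta_l)^n}{n}=R\min(j,l)+O(1).$$

The matrix $(\min(j,l))$ is positive definite. Choose first $R$ and then $d$ large. The least eigenvalue of the matrix $\Gamma_{jl}=\sum_{n\le d}(\zeta_j\zeta_l)^n/n$ is then as large as we wish. Solve $\sum_l\Gamma_{jl}\alpha_l=y_j$, and put

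$$\varphi(y)=\sum_l\alpha_l\sum_{n\le d}\frac{(\zeta_ly)^n}{n}.$$

This polynomial takes the required values, and

$$\mathcal E(\varphi)=\sum_{j,l}\Gamma_{jl}\langle\alpha_j,\alpha_l\rangle\le\frac{\sum_j|y_j|^2}{\lambda_{\min}(\Gamma)}.\qquad\square$$

*Proof of Theorem 2.1.* Let $\mathcal S_k$ be the set of laws of translated statistics $S+v$ of degree $k$ with $\|\theta\|_\infty\le\beta_k$. The laws whose Prokhorov distance from $\mathcal S_k$ tends to zero form a closed set.

This set contains every limit in (8). Indeed, for fixed $d$, $\lambda$ and $\varphi$, take $\beta=\beta_k/(1+\sum_n|b_n|)$. The hypothesis on $\beta_k$ gives $\beta\to0$ and $k\beta^{2d}\to\infty$.

Now let a law have atoms $y_1,\dots,y_L$. Apply Lemma 3.4, and let $\lambda$ give $\zeta_j$ the mass of $y_j$. The limit in (8) is the given law plus Gaussian noise of second moment below $\varepsilon$. The closed set thus contains all finitely supported laws, and hence all laws.

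For laws with finite second moments, the same argument works in the quadratic Wasserstein distance, because moments converge in (8). Means and covariances then converge, which proves the last assertion. □

**Proposition 3.5** (No universal reverse Hölder constant)**.** *Over Lorentzian laws on $m\ge2$ categories and nonzero real weights,*

$$\sup\frac{\mathbb ES^4}{(\sigma+\|\theta\|_\infty)^4}\ge\frac{\log m}{72}.$$

*Proof.* Let $d=m-1$, $H=\sum_{n\le d}1/n$ and $\varphi(y)=H^{-1}\sum_{n\le d}y^n/n$. Let $Z=1$ with probability $1/(2H)$ and $Z=0$ otherwise. The limit in (8) is $Z+G/\sqrt H$. Its variance is at most $3/(2H)$, and its fourth central moment is at least $1/(32H)$. The weights tend to zero, and $H\ge\log m$. □

In particular, no Bernstein inequality with $v=\sigma^2+\|\theta\|_\infty^2$ holds with absolute constants.

## 4 A variance inequality under Gaussian reweighting

We return to an arbitrary Lorentzian law. For weights in $\mathbb R^r$ with $\|\theta\|_\infty<1$, define

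$$K_{ij}=-\log(1-\langle\theta_i,\theta_j\rangle),\qquad K^\circ_{ij}=K_{ij}-\langle\theta_i,\theta_j\rangle .$$

Both matrices are positive semidefinite, by the logarithmic series and the Schur product theorem. For $b\in\mathbb R^m$, let $\mathbb P_b$ have density proportional to $\exp(-\frac12X^TKX+b^TX)$ with respect to $\mathbb P$. For $y\in\mathbb R^r$ with $|y|<1$, put

$$F(y)=\prod_i(1-\langle y,\theta_i\rangle)^{-X_i}.$$

**Lemma 4.1** (Reweighted variance inequality)**.** *For every $b$, all points $y_1,\dots,y_L$ of the open unit ball, and all real $\alpha_1,\dots,\alpha_L$,*

$$\operatorname{Var}_b\Big(\sum_l\alpha_lF(y_l)\Big)\le\mathbb E_b\Big|\sum_l\alpha_lF(y_l)\,y_l\Big|^2. \tag{9}$$

*Proof.* Adjoin $L+1$ categories with zero counts and weights $y_0=0,y_1,\dots,y_L$. Let $m'$ be the new number of categories. Extend $b$ by zeros and $K$ by its formula. The function

$$g(x)=\exp\big(-\tfrac12x^TKx-(b+K\mu)^Tx\big)$$

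satisfies

$$g(x+e_i+e_j)=g(x)\gamma_i(x)\gamma_j(x)\big(1-\langle\theta_i,\theta_j\rangle\big), \tag{10}$$

where $\gamma_i(x)=\exp(-(K(x+\mu))_i-b_i-K_{ii}/2)$. The matrix $(1-\langle\theta_i,\theta_j\rangle)$ has at most one positive eigenvalue. By (L1), the polynomial

$$\widetilde p_n(z)=\sum_{|a|=nm'+2-k}g(a-n\mathbf 1)\frac{z^a}{a!}$$

is Lorentzian for $n\ge k$. By (L2), so is $p\widetilde p_n$.

Let $h=n\mathbf 1+e_i+e_j$. The coefficient of $z^h/h!$ in $p\widetilde p_n$ is

$$\mathbb E\Big[\frac{h!}{(h-A)!}\,g(e_i+e_j-A)\Big].$$

Divide by $n^k$ and let $n\to\infty$. By (L1), the limiting matrix $(\mathbb Eg(e_i+e_j-A))_{i,j}$ has at most one positive eigenvalue.

Now use (10) at $x=-A$. The factor $g(-A)$ is a constant multiple of the density of $\mathbb P_b$. The factor $\gamma_i(-A)$ is a positive deterministic multiple of $e^{(KX)_i}=F(\theta_i)$. Restricting to the new categories, we find that

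$$M_{jl}=(1-\langle y_j,y_l\rangle)\,\mathbb E_b[F(y_j)F(y_l)],\qquad0\le j,l\le L,$$

has at most one positive eigenvalue. Since $M_{00}=1$, the Schur complement

$$M_{jl}-M_{0j}M_{0l}=\operatorname{Cov}_b(F(y_j),F(y_l))-\langle y_j,y_l\rangle\,\mathbb E_b[F(y_j)F(y_l)]$$

is negative semidefinite. This is (9). □

**Corollary 4.2** (Exact log-concavity after reweighting)**.** *Reweight the law of $A$ by $\omega=\exp(-\frac12X^TK^\circ X+b^TX)$, for any $b$. Under the resulting probability law, $S+G$ has a log-concave density.*

*Proof.* Apply (9) to the single point $y=\varepsilon e$ with $|e|=1$. Since $F(\varepsilon e)=1+\varepsilon\langle e,S\rangle+O(\varepsilon^2)$, letting $\varepsilon\to0$ gives $\operatorname{Cov}_{b'}(S)\preceq I$ for every $b'$.

The density of $S+G$ at $x$ is proportional to $\mathbb E[\omega e^{-|x-S|^2/2}]$. The Hessian of its logarithm is $\operatorname{Cov}_{b'}(S)-I$, where $b'_i=b_i+\langle x,\theta_i\rangle$. □

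**Theorem 4.3** (The log-concave range)**.** *For arbitrary weights in $\mathbb R^r$ and $s>\sqrt2\,\|\theta\|_\infty$, the law of $S+sG$ is within total variation*

$$\frac1{2s^4}\sum_i\mu_i|\theta_i|^4$$

*of a log-concave law. Consequently, if $\|\theta^{(k)}\|_\infty=o(k^{-1/4})$, then every weak limit of translated statistics is log-concave. For $r=2$ this conclusion fails with weights $O(k^{-1/4})$, already on three categories.*

*Proof.* Apply Corollary 4.2 to the weights $\theta_i/s$ with $b=0$. Then $\omega\le1$ and $K^\circ_{ii}\le|\theta_i|^4/s^4$. By (2), reweighting changes the law in total variation by at most

$$\mathbb E(1-\omega)\le\tfrac12\operatorname{tr}(K^\circ\Sigma)\le\tfrac12\sum_i\mu_iK^\circ_{ii}.$$

This proves the bound. For the second assertion, let $s\to0$ slowly and use that weak limits of log-concave laws are log-concave.

For sharpness, apply (L3) to $(z_1+z_2/2)^n(z_3+z_2/2)^n$ with the shift $ne_2$. Writing $N=i+j$, we obtain the Lorentzian law of degree $3n$ given by

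$$\mathbb P\{A=(n-i,\,n+N,\,n-j)\}\propto\binom Ni2^{-N}\,\frac{n!^3}{(n-i)!\,(n+N)!\,(n-j)!},\qquad0\le i,j\le n .$$

The last factor is at most $\prod_{l\le N}(1+l/n)^{-1}\le e^{-N^2/(4n)}$. For $N=O(\sqrt n)$ it equals $\exp(-(i^2+j^2+N^2)/(2n)+o(1))$. The binomial central limit theorem and dominated convergence give

$$\big(n^{-1/2}(A_2-n),\ n^{-1/4}(A_3-A_1)\big)\Rightarrow(W,\sqrt W\,G),$$

where $W>0$ has density proportional to $e^{-3w^2/4}$. The joint density of the limit is unbounded near the origin, so it is not log-concave. □

Theorem 4.3 has a direct reading in terms of the deficit. Since the total is fixed, we may assume $\sum_iq_i\theta_i=0$. If $\sigma=1$, then (1) gives

$$\|\theta\|_\infty^{-2}\ge k(1-\|D\|)\min_iq_i.$$

For mean fractions bounded below, standardized limits are therefore log-concave whenever $\sqrt k\,(1-\|D\|)\to\infty$.

## 5 Tails at the scale of the true variance

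In this section the weights are real, and $d\ge1$ is an integer. When $\|\theta\|_\infty<1$, put $T_n=\sum_i\theta_i^nX_i$. Then

$$T_1=S,\qquad X^TKX=\sum_{n\ge1}\frac{T_n^2}{n},\qquad F(y)=\exp\sum_{n\ge1}\frac{T_ny^n}{n}.$$

A prime on a random variable denotes an independent copy. Define

$$\Delta_n=T_n-T_n',\qquad U=\sum_{n\ge1}\frac{\Delta_n^2}{n},\qquad V=\sum_{n\le d}\frac{\Delta_n^2}{n},\qquad\Lambda_d=\sqrt{d^3\log(ed)} .$$

Corollary 4.2 is informative when $T_2,T_3,\dots$ fluctuate little. The next two lemmas deduce this from the variance of $T_1$ and crude control of the terms beyond $d$.

**Lemma 5.1** (Control of higher powers)**.** *If $\|\theta\|_\infty<1$, then*

$$\mathbb E\big[\min\{1,V\}\,e^{-U/4}\big]\le68d^2\sigma^2 .$$

*Proof.* Fix $b$ and put $\tau^2=\operatorname{Var}_b(S)$. Near zero, expand

$$\widetilde F(y)=\frac{F(y)}{\mathbb E_bF(y)}=1+\sum_{n\ge1}h_ny^n .$$

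Then $\mathbb E_bh_n=0$ for all $n\ge1$, and $h_1=S-\mathbb E_bS$.

Inequality (9) also holds for $\widetilde F$, because the denominators can be absorbed into the $\alpha_l$. Choose the $\alpha_l$ to form an $n$th divided difference, and let its nodes tend to zero. For $n\ge2$ this gives $\mathbb E_bh_n^2\le\mathbb E_bh_{n-1}^2$. Hence

$$\mathbb E_bh_n^2\le\tau^2\qquad(n\ge1). \tag{11}$$

The sample space is finite, so the series converges in the complex unit disc for every outcome.

Put $\varrho=e^{-1/d}$, so that $\sum_{n\ge1}\varrho^n\le d$ and $\sum_{n\ge1}\varrho^{2n}\le d/2$. By (11) and the inequalities of Minkowski and Markov, the event $\sum_n|h_n|\varrho^n\le1/2$ fails with $\mathbb P_b$-probability at most $4d^2\tau^2$. On this event the principal logarithm of $\widetilde F$ is analytic for $|y|\le\varrho$, and $|\log\widetilde F|\le2|\widetilde F-1|$ there.

Suppose two independent draws from $\mathbb P_b$ both lie in this event. Then $\log\widetilde F-\log\widetilde F'=\sum_n\Delta_ny^n/n$. Parseval's identity on $|y|=\varrho$ gives

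$$\frac{V}{e^2d}\le\sum_{n\ge1}\frac{\Delta_n^2\varrho^{2n}}{n^2}\le8\sum_{n\ge1}(h_n^2+h_n'^2)\varrho^{2n}.$$

The right side has mean at most $8d\tau^2$. Thus, for two independent draws from $\mathbb P_b$,

$$\mathbb E_b\min\{1,V\}\le(8+8e^2)d^2\tau^2\le34d^2\,\mathbb E_b\Delta_1^2. \tag{12}$$

Finally, let $\pi$ be the centered Gaussian law with covariance $K/2$. Then

$$e^{-U/4}=\int e^{-X^TKX/2+b^TX}\,e^{-X'^TKX'/2+b^TX'}\,\pi(db).$$

So the measure $e^{-U/4}\,\mathbb P\otimes\mathbb P$ is a positive mixture of the measures $\mathbb P_b\otimes\mathbb P_b$. Integrate (12) against this mixture and use $\mathbb E[\Delta_1^2e^{-U/4}]\le2\sigma^2$. □

**Lemma 5.2** (Removing the reweighting)**.** *There is an absolute constant $\eta\in(0,1/9]$ with the following property. Suppose that $\sigma\le\eta/\Lambda_d$ and that one of these conditions holds:*

*(a) $\|\theta\|_\infty\le\eta$ and $\sum_i\mu_i\theta_i^{2d}\le\eta^{2d}$;*

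*(b) $d\ge m$ and $\sum_i|\theta_i|\le\eta$.*

*Then $\mathbb P\{U\le1\}\ge1/2$.*

*Proof.* For $0\le t\le1$, let $U_t,V_t$ correspond to the weights $t\theta$. Put $\Phi(t)=\mathbb Ee^{-U_t/4}$, so that $\Phi(0)=1$. We claim that

$$-t\frac{d\Phi}{dt}=\frac12\,\mathbb E\Big[e^{-U_t/4}\sum_{n\ge1}t^{2n}\Delta_n^2\Big]\le2d\,\mathbb E\big[V_te^{-U_t/4}\big]+t^2\eta^2. \tag{13}$$

The terms with $n\le d$ sum to at most $dV_t$. In case (a), (2) gives $\mathbb E\Delta_n^2\le2\sum_i\mu_i\theta_i^{2n}\le2\eta^{2n}$ for $n>d$, and (13) follows.

In case (b), the totals of $A$ and $A'$ agree, so

$$f(y):=\sum_{n\ge1}t^n\Delta_ny^n=\sum_i\frac{A_i-A_i'}{1-t\theta_iy}.$$

Put $g(y)=\prod_i(1-t\theta_iy)$. Then $gf$ is a polynomial of degree less than $m$. If $\Pi$ denotes truncation of power series to degree $d$, it follows that $gf=\Pi(g\,\Pi f)$. On the unit circle $3/4\le|g|\le4/3$. Hence $\|f\|_2\le(16/9)\|\Pi f\|_2$ there, and the whole sum in (13) is at most $4dV_t$. This proves the claim.

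Put $\alpha_1=68\eta^2/(d\log(ed))\le1$, $\alpha=t^2\alpha_1$ and $L=4\log(e/\alpha)$. Since $V_t\le U_t$ and $xe^{-x/4}$ decreases for $x\ge4$,

$$V_te^{-U_t/4}\le L\min\{1,V_t\}\,e^{-U_t/4}+Le^{-L/4}.$$

By Lemma 5.1, the right side has mean at most $2L\alpha$. Insert this in (13) and integrate against $dt/t$:

$$1-\Phi(1)\le16d\,\alpha_1\log(e/\alpha_1)+\eta^2\le C\eta^2\log(1/\eta).$$

Since $\mathbb P\{U>1\}\le(1-\Phi(1))/(1-e^{-1/4})$, a small absolute $\eta$ suffices. □

**Lemma 5.3** (From the bulk to the tails)**.** *If $\|\theta\|_\infty<1$ and $\mathbb P\{U\le1\}\ge1/2$, then $\mathbb P\{|S|>u\}\le Ce^{-c\sqrt u}$ for all $u\ge0$.*

*Proof.* By Fubini's theorem there is a count vector $a$ such that the variables $R_n=\sum_i\theta_i^n(A_i-a_i)$ satisfy

$$\mathbb P\Big\{\sum_nR_n^2/n\le1\Big\}\ge\frac12. \tag{14}$$

Put $M=\sup_n|R_n|/n$, which is finite.

Fix $n\ge1$ and $u\ge1$. Apply Corollary 4.2 to the weights $\theta_i^n/\sqrt{2nu}$, choosing $b$ to center the quadratic form at $a$. After reweighting by

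$$\omega=\exp\Big(-\sum_{j\ge2}\frac{R_{nj}^2}{2j(2nu)^j}\Big)\le1,$$

the variable $Y=R_n/\sqrt{2nu}+G$ has a log-concave density $f$. On $\{M\le2u\}$ the sum in the exponent is at most $\frac12\sum_{j\ge2}j2^{2-j}=3$. Thus $\omega\ge e^{-3}$ on that event.

On the event in (14) we have $M\le1$ and $|R_n|\le\sqrt n$. Therefore $\int_{-2}^2f\ge c_0:=e^{-3}/4$, and $f(x_0)\ge c_0/4$ for some $|x_0|\le2$. Because $f$ integrates to one, on each side of $x_0$ there is a point within distance $12/c_0$ where $f\le c_0/(4e)$. Beyond these points log-concavity forces exponential decay. Hence $\int_{|y|>x}f\le Ce^{-cx}$ with absolute constants.

With probability $1/2$, the variable $G$ has the sign of $R_n$. It follows that

$$\mathbb P\{|R_n|>nu,\ M\le2u\}\le2e^3\int_{|y|>\sqrt{nu/2}}f\le Ce^{-c\sqrt{nu}}.$$

Summing over $n$ gives $\mathbb P\{u<M\le2u\}\le Ce^{-c\sqrt u}$. Summing over $u,2u,4u,\dots$ gives a bound of the same form for $\mathbb P\{M>u\}$. Finally, $|S|=|R_1-\mathbb ER_1|\le M+\mathbb EM$. □

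**Proposition 5.4** (Stretched-exponential bound)**.** *For arbitrary real weights, let*

$$B=\max\Big\{\|\theta\|_\infty,\ \Big(\sum_i\mu_i\theta_i^{2d}\Big)^{1/(2d)}\Big\}.$$

*If $d\ge m$, one may instead take $B=\sum_i|\theta_i|$. In either case,*

$$\mathbb P\{|S|>u(\Lambda_d\sigma+B)\}\le Ce^{-c\sqrt u}\qquad(u\ge0).$$

*Proof.* For $\theta\ne0$, apply Lemmas 5.2 and 5.3 to the weights $\eta\theta/(\Lambda_d\sigma+B)$. □

*Proof of (3).* Put $B_0=(\sum_i\mu_i|\theta_i|^\ell)^{1/\ell}$, which we may assume positive. Write $\theta=\xi+\chi$, where $\chi_i=\theta_i\mathbf 1\{|\theta_i|>B_0\}$. Then

$$\sum_i\mu_i|\chi_i|\le B_0,\qquad\sum_i\mu_i\chi_i^2\le B_0^2.$$

By (2), the statistic $\xi^TX$ has standard deviation at most $\sigma+B_0$. With $d=\lceil\ell/2\rceil$, its parameter $B$ is at most $B_0$. Proposition 5.4 gives $\mathbb E|\xi^TX|^\ell\le C_\ell(\sigma+B_0)^\ell$.

For the large weights we use the standard Fuk–Nagaev truncation. Put $W=\sum_i|\chi_i|A_i$. For $u\ge B_0$, let $y=u/(\ell+1)$, and let $W_y$ retain only the terms with $|\chi_i|\le y$. By (2) and convexity, $\mathbb Ee^{tW_y}\le\exp(B_0e^{ty}/y)$ for $t\ge0$. Choosing $e^{ty}=u/B_0$ yields

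$$\mathbb P\{W>u\}\le\sum_{i:\,|\theta_i|>u/(\ell+1)}\mu_i+(eB_0/u)^{\ell+1}.$$

Integration against $\ell u^{\ell-1}du$ gives $\mathbb EW^\ell\le C_\ell B_0^\ell$. Since $|\chi^TX|\le W+B_0$, inequality (3) follows. □

*Proof of (4).* Assume $\theta\ne0$. For either choice of $v$, the corresponding choice of $B$ satisfies

$$\Lambda_d\sigma+B\le2\Lambda_d\sqrt v\le Cd^{7/4}\sqrt v.$$

Proposition 5.4 gives $\mathbb ES^{16}\le Cd^{28}v^8$. Splitting at $|S|=d^2\sqrt v$, we obtain

$$\mathbb E|S|^3\le d^2\sqrt v\,\sigma^2+\frac{\mathbb ES^{16}}{(d^2\sqrt v)^{13}}\le C_1d^2v^{3/2}. \tag{15}$$

We integrate this bound along exponential tilts, as in self-concordance arguments for log-concave laws [2]. Put $\psi(t)=\log\mathbb Ee^{tS}$ and $v(t)=\psi''(t)+v-\sigma^2$. By (L2), inequality (15) holds for every tilted law. Therefore

$$|v'(t)|=|\psi'''(t)|\le C_1d^2v(t)^{3/2}.$$

So $v(t)^{-1/2}$ is Lipschitz with constant $C_1d^2/2$. For $|t|\le1/(C_1d^2\sqrt v)$ it follows that $v(t)\le4v$, and hence $\psi(t)\le2vt^2$. Chernoff's bound gives (4). □

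## 6 Relative covariance estimation

Daskalakis, Kamath and Tzamos [5, Lemma 8] estimate the covariance of a sum of independent categorical vectors multiplicatively from $O(m^4\varepsilon^{-2})$ samples, under a lower spectral bound. Theorem 2.1 of [13] covers all Lorentzian laws with nearly linear dependence on $m$, but its error is additive in $D$. Proposition 5.4 gives a multiplicative guarantee for the whole Lorentzian class.

**Corollary 6.1** (Multiplicative estimation)**.** *Let $0<\varepsilon\le1$, $0<\delta\le1/2$ and $d=\min\{m,\lceil\log k\rceil\}$. From $2N$ independent counts form*

$$\widehat\Sigma=\frac1{2N}\sum_{j=1}^N\big(A^{(2j)}-A^{(2j-1)}\big)\big(A^{(2j)}-A^{(2j-1)}\big)^T .$$

*If $N\ge Cmd^3\varepsilon^{-2}\log^6(mN/\delta)$, then with probability at least $1-\delta$,*

$$-\varepsilon(\Sigma+I)\preceq\widehat\Sigma-\Sigma\preceq\varepsilon(\Sigma+I).$$

*Proof.* Put $Y=(\Sigma+I)^{-1/2}(A-A')/\sqrt2$, so that $\mathbb EYY^T\preceq I$. Each row $\theta$ of $(\Sigma+I)^{-1/2}$ satisfies $\sigma^2+\sum_i\theta_i^2=1$. Proposition 5.4 therefore gives $\mathbb P\{|Y_i|>u\Lambda_d\}\le Ce^{-c\sqrt u}$ for every $i$.

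Let $L=\log(mN/\delta)$ and $M=C_2m\Lambda_d^2L^4$. For a large absolute $C_2$,

$$\mathbb P\{|Y|^2>M\}\le(\delta/(mN))^{12}.$$

Thus all $N$ copies of $Y$ satisfy $|Y|^2\le M$, except with probability $\delta/2$. By Cauchy–Schwarz and $\Lambda_d^2\le m^4$, truncation at this level changes $\mathbb EYY^T$ in operator norm by at most $Cm\Lambda_d^2(mN)^{-6}\le\varepsilon/2$.

The truncated matrices $YY^T\mathbf 1\{|Y|^2\le M\}$ have norm at most $M$ and second moment at most $MI$. By the matrix Bernstein inequality [14, Theorem 1.4], their average deviates from its mean by more than $\varepsilon/2$ with probability at most $2m\exp(-cN\varepsilon^2/M)$. Since $\Lambda_d^2\le d^3L$, the assumption on $N$ makes this at most $\delta/2$. □

In the normalization of $D$, the error bound is $\varepsilon(P_q-D+(kQ)^{-1})$. When the category means are large, this is much smaller than $\varepsilon$ along eigenvectors of $D$ with eigenvalue near one. For category means below one, the estimator of [13] has the better guarantee.

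## 7 Scope

In the limit of Proposition 3.2, the mean fractions become uniform and $\Sigma/k\to0$. For a fixed alphabet, all these examples therefore have the same limiting deficit, whatever the mixing law. By polarization [1, Proposition 3.1], they are also linear statistics of strongly log-concave measures on sets. We do not know whether uniform matroid bases can behave in the same way.

Two quantitative points remain open. The best constant in $\|S\|_4\le\kappa_m(\sigma+\|\theta\|_\infty)$ is finite and unbounded in $m$, but our bounds only place it between $c(\log m)^{1/4}$ and $C\Lambda_m$. For scalar statistics, the weight size at which limits cease to be log-concave lies between $k^{-1/4}$ and $k^{-1/6}$. Theorem 4.3 determines it in every dimension $r\ge2$.

## Statements and Declarations

**Data availability.** No data or numerical computations are used.

**AI assistance.** This article was written by Claude, an AI system, and has not been independently reviewed.
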